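\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\title[Exact spectral-norm risk rates for multi-tapering]{Exact spectral-norm risk rates for multi-tapering on arbitrary acquisition domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A stationary Gaussian process on $\Z^d$ with a $C^2$ spectral density is observed once on a finite set $\Omega$. We determine, for every $\Omega$ and up to dimensional constants, the smallest spectral-norm risk of a multi-taper estimator with arbitrary tapers and non-negative weights. It is $\min_K\{K^{-1}\log(2K)+\mu_K^2\}$, where $\mu_K$ are the Dirichlet eigenvalues of $\Omega$. The resulting bound improves on that of Romero and Speckbacher: it is free of the diameter and depends optimally on the perimeter. We also determine the minimax risk over all estimators, again for every $\Omega$. It turns out that Thomson's estimator is minimax on regular domains of any dimension once a fraction of its tapers is discarded, whereas on certain perforated cubes no choice of tapers and non-negative weights is.
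\end{abstract}
\maketitle

\section{Introduction}
Let $X=\{X_n:n\in\Z^d\}$ be a real, centered, stationary Gaussian process whose covariances are the Fourier coefficients of a \emph{spectral density} $S$:
\[
\E\{X_nX_m\}=\sigma_{n-m},\qquad \sigma_\ell=\int_{[-1/2,1/2]^d}S(\xi)e^{-2\pi i\langle \xi,\ell\rangle}\,d\xi .
\]
We wish to recover $S$ from a single realization of $X$ on a finite \emph{acquisition domain} $\Omega\subset\Z^d$ with $N\geq2$ points. The density belongs to the class $\mathcal S$ of even, non-negative, $\Z^d$-periodic $C^2$ functions with $\|S\|_{C^2}:=\max_{|\alpha|\le2}\|\partial^\alpha S\|_\infty\le1$. The \emph{risk} of an estimator and the \emph{minimax risk} of the domain are
\[
R(\widehat S)=\sup_{S\in\mathcal S}\E\big\{\|S-\widehat S\|_\infty^2\big\},\qquad
\cR(\Omega)=\inf_{\widehat S}R(\widehat S).
\]
The uniform distance between two densities equals the spectral-norm distance between their covariance operators on $\ell^2(\Z^d)$. The reference rate for this problem is
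\begin{equation}\label{eq:rate}
r_N:=\Big(\frac{\log (2N)}{N}\Big)^{\frac4{4+d}} .
\end{equation}
For intervals in $\Z$, Cai, Ren and Zhou \cite{CRZ} proved that $\cR(\Omega)\asymp r_N$.\footnote{The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, unless stated otherwise.}

For general domains the closest earlier work is that of Romero and Speckbacher \cite{RS}, which builds on the bias estimates of \cite{AbR,AnR}. Let $N_{\partial\Omega}$ be the number of lattice edges between $\Omega$ and its complement, and put $p=N_{\partial\Omega}/N\in(0,2d]$. For Thomson's estimator $\widehat S^{\mathrm{mt}}$ with bandwidth $W$ and $K=\lceil NW^d\rceil$ tapers, \cite[Theorem 2.1]{RS} states, under mild non-degeneracy conditions, that
\begin{equation}\label{eq:RS}
R(\widehat S^{\mathrm{mt}})\lesssim \max_{j=1,2}\Big(\frac{\log\diam\Omega}{K}\Big)^j+\Big(\frac KN\Big)^{\frac4d}
+p^2\Big(\frac NK\Big)^{\frac2d}\Big(1+\log\frac1p\Big)^2 .
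\end{equation}
If $d\ge2$, $p\lesssim N^{-1/d}$ and $\diam\Omega\lesssim N^{1/d}$, their results give
\begin{equation}\label{eq:gap}
r_N\lesssim\cR(\Omega)\lesssim (N^{-1/d}\log N)^{4/3}.
\end{equation}
The two sides differ by a logarithmic factor for $d=2$ and by a power of $N$ for $d\ge3$. The precise minimax rate is left open in \cite{RS}, as is the role of choices $K<NW^d$.

Our first goal is to replace \eqref{eq:RS} by a bound that no choice of tapers can improve, on any domain. The second is to compute $\cR(\Omega)$, and so to decide when multi-tapering is optimal.

\section{Results}
\subsection{Multi-taper estimators}
By a \emph{multi-taper estimator} we mean any finite sum
\begin{equation}\label{eq:mt}
\widehat S(\xi)=\sum_k\alpha_k\Big|\sum_{n\in\Omega}X_n\,\nu^{(k)}_n e^{-2\pi i\langle\xi,n\rangle}\Big|^2
\end{equation}
with deterministic tapers $\nu^{(k)}\in\R^\Omega$ and deterministic weights $\alpha_k\ge0$. Orthogonality is not required, so the Bartlett and Welch estimators are included. We write $\cR^+(\Omega)$ for the infimum of $R(\widehat S)$ over all such estimators.

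Two families of tapers will be used. For a bounded periodic function $f$ with Fourier coefficients $\hat f(\ell)$, let
\[
T(f)=\big(\hat f(n-m)\big)_{n,m\in\Omega}.
\]
\emph{Thomson's estimator} $\widehat S^{\mathrm{mt}}$ \cite{Th}, with parameters $0<W\le1$ and $1\le K\le N$, gives weight $1/K$ to $K$ leading orthonormal eigenvectors of $T(\one_{[-W/2,W/2]^d})$, the Slepian tapers.

The second family comes from the \emph{Dirichlet Laplacian} $\Delta=T(\psi)$ of $\Omega$, where $\psi(\xi)=4\sum_j\sin^2(\pi\xi_j)$. With vectors extended by zero outside $\Omega$,
\[
\langle\Delta u,u\rangle=\sum_{n\in\Z^d}\sum_{j=1}^d|u_{n+e_j}-u_n|^2 .
\]
Let $0<\mu_1\le\dots\le\mu_N\le4d$ be its eigenvalues. For $1\le K\le N$, the \emph{Dirichlet multi-taper} $\widehat S^{\mathrm D}_K$ is \eqref{eq:mt} with corresponding orthonormal eigenvectors as tapers, and with
\begin{equation}\label{eq:weights}
\alpha_k=\frac{h(\mu_k)}{\sum_jh(\mu_j)},\qquad h(t)=\Big(1-\frac t\mu\Big)_+^2,\qquad \mu=2\mu_K+K^{-1/2}.
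\end{equation}
On an interval these are the sine tapers of Riedel and Sidorenko \cite{RiS}, to whom the idea of minimizing the second moment of the spectral window is due.

\subsection{Exact risk rates for multi-tapering}
Our main result makes no assumption on the shape of $\Omega$.

\begin{theorem}\label{thm:main}
For every finite $\Omega\subset\Z^d$ and every $1\le K\le N$,
\begin{equation}\label{eq:main}
R(\widehat S^{\mathrm D}_K)\lesssim\frac{\log(2K)}{K}+\mu_K^2 .
\end{equation}
Moreover, no other tapers or weights give a better rate:
\begin{equation}\label{eq:main2}
\cR^+(\Omega)\asymp\min_{1\le K\le N}\Big\{\frac{\log(2K)}{K}+\mu_K^2\Big\}.
\end{equation}
\end{theorem}

To express this geometrically, set
\[
\kappa_1(p)=p^2,\qquad \kappa_2(p)=\frac{p}{\log(2+1/p)},\qquad \kappa_d(p)=p\quad(d\ge3).
\]
The \emph{depth} of a point is $\delta(n)=\min\{\|n-m\|_\infty:m\in\Z^d\setminus\Omega\}$. For $0<\vartheta\le1$ and $\rho>0$, we call $\Omega$ \emph{$(\vartheta,\rho)$-thick} if at least $\vartheta N$ points have depth at least $\rho$.

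\begin{corollary}\label{cor:main}
\emph{(i)} For every finite $\Omega\subset\Z^d$ and $1\le K\le N$,
\begin{equation}\label{eq:per}
R(\widehat S^{\mathrm D}_K)\lesssim\frac{\log(2K)}{K}+\Big(\frac KN\Big)^{\frac4d}+\kappa_d(p)^2 .
\end{equation}
For $K=\lceil Nr_N^{d/4}\rceil$ the risk is therefore $\lesssim r_N+\kappa_d(p)^2$.

\emph{(ii)} If $\Omega$ is $(\vartheta,\rho)$-thick, then \emph{(i)} also holds with $\rho^{-4}$ in place of $\kappa_d(p)^2$, and constants depending on $d$ and $\vartheta$.

\emph{(iii)} Let $q\ge2$ be an integer, $M\ge q^d$ a multiple of $q$, and
\begin{equation}\label{eq:perf}
\Omega=\{1,\dots,M\}^d\setminus(q\Z)^d .
\end{equation}
Then $N\asymp M^d$, $p\asymp q^{-d}$, and $\cR^+(\Omega)\asymp r_N+\kappa_d(p)^2$.
\end{corollary}

\begin{rem}[\emph{Comparison with \eqref{eq:RS}}]
For $p\le1$, each term of \eqref{eq:per} is at most a constant times its counterpart in \eqref{eq:RS}. The diameter has disappeared, and the perimeter term is smaller by at least a factor of order $(N/K)^{2/d}(1+\log(1/p))^2$. By (iii), this term is now optimal in each dimension.
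\end{rem}

Theorem \ref{thm:main} changes the tapers. On thick domains the Slepian tapers can be kept, provided that fewer of them are used. The boundary term then decays exponentially.

\begin{theorem}\label{thm:short}
Let $\Omega$ be $(\vartheta,\rho)$-thick, $0<\beta<\vartheta$ and $0<W\le1$. Thomson's estimator with $K=\lceil\beta NW^d\rceil$ tapers satisfies
\[
R(\widehat S^{\mathrm{mt}})\lesssim\max_{j=1,2}\Big(\frac{\log(2\diam\Omega)}{K}\Big)^j+W^4+e^{-c\rho W},
\]
where $c>0$ and the implied constant depend only on $d$ and $\beta/\vartheta$.
\end{theorem}

\begin{rem}[\emph{Optimality of Thomson's estimator in all dimensions}]\label{rem:short}
Let $\Omega=tD\cap\Z^d$, where $D\subset\R^d$ is a non-empty bounded open set whose boundary has measure zero. For each $\vartheta<1$ there is $c'>0$ such that $\Omega$ is $(\vartheta,c'N^{1/d})$-thick for all large $t$. Hence, for any fixed $\beta\in(0,1)$, the bandwidth $W=r_N^{1/4}$ gives $R(\widehat S^{\mathrm{mt}})=O(r_N)$. This is the minimax rate, by Corollary \ref{cor:minimax}.
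\end{rem}

\subsection{Minimax risk for arbitrary acquisition domains}
Let
\[
N_\ell=\#\{n\in\Omega:n+\ell\in\Omega\},\qquad c_\ell(\xi)=\cos(2\pi\langle\xi,\ell\rangle).
\]
For an integer $L\ge1$ let $Q_L=\{\ell\in\Z^d:\|\ell\|_\infty<L\}$ and, with independent standard normal variables $g_\ell$, define
\[
w_\Omega(L)=\E\Big\|\sum_{\ell\in Q_L}\frac{g_\ell}{\sqrt{N_\ell}}\,c_\ell\Big\|_\infty,\qquad
L_\Omega=\max\{L\ge1:w_\Omega(L)\le L^{-2}\}.
\]
We set $w_\Omega(L)=\infty$ if $N_\ell=0$ for some $\ell\in Q_L$. This happens for all large $L$, while $w_\Omega(1)\le1$, so $L_\Omega$ is well defined. Fix a real even function $\Phi\in C_c^\infty((-1,1)^d)$ with $\Phi(0)=1$, and consider
\begin{equation}\label{eq:lw}
\widehat S^{\ast}=\sum_{\ell\in Q_{L_\Omega}}\Phi(\ell/L_\Omega)\,\widehat\sigma_\ell\,c_\ell,\qquad
\widehat\sigma_\ell=\frac1{N_\ell}\sum_{n,\,n+\ell\in\Omega}X_nX_{n+\ell}.
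\end{equation}
The normalization by $N_\ell$ is classical \cite{Pa,Gu}. Diagonalizing the matrix $(\Phi((n-m)/L_\Omega)/N_{n-m})_{n,m\in\Omega}$ puts $\widehat S^\ast$ in the form \eqref{eq:mt}, with weights that may be negative.

\begin{theorem}\label{thm:minimax}
For every finite $\Omega\subset\Z^d$,
\[
\cR(\Omega)\asymp R(\widehat S^\ast)\asymp L_\Omega^{-4}.
\]
\end{theorem}

\begin{corollary}\label{cor:minimax}
For every finite $\Omega\subset\Z^d$,
\[
r_N\lesssim\cR(\Omega)\lesssim r_N+p^4 .
\]
In particular, if $N_{\partial\Omega}\le CN^{1-1/d}$, then $\cR(\Omega)\asymp r_N$ with constants depending on $d$ and $C$, whatever the diameter of $\Omega$.
\end{corollary}

\begin{rem}[\emph{When multi-tapering is optimal}]\label{rem:compare}
A box with shortest side $M$ is $(2^{-d},M/4)$-thick and has $L_\Omega\le M$. Thus $\cR^+\asymp\cR\asymp r_N+M^{-4}$, uniformly over all boxes. The perforated cube \eqref{eq:perf} with $M=q^d$ has volume, perimeter and diameter of the same order as the full cube. Nevertheless, for $d\ge5$ it has $\cR\asymp r_N$ and $\cR^+\asymp N^{-2/d}$, so that every multi-taper estimator loses a power of $N$.
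\end{rem}

\begin{rem}[\emph{The sizes of the $N_\ell$ do not suffice}]
Let $d=1$, let $\Lambda$ be a set of $k\ge2$ positive integers, and let $M$ be large in terms of $\Lambda$. Build $\Omega$ from pairs $\{x,x+\ell\}$ at mutual distances above $M$, taking $M$ pairs for each $\ell\in\Lambda$ and $M^4$ pairs for every other $1\le\ell\le M$. For $\max\Lambda<L\le M$ we have $w_\Omega(L)=w_0+O(1/M)$, where $w_0=\sqrt{2/M}\,\E\|\sum_{\ell\in\Lambda}g_\ell c_\ell\|_\infty$. Since $w_\Omega$ is non-decreasing, $\cR(\Omega)\asymp w_0^2$. This is of order $k\log k/M$ for $\Lambda=\{1,\dots,k\}$, but of order $k^2/M$ for the Sidon set $\Lambda=\{2,4,\dots,2^k\}$. The spectral-norm risk thus depends on the arithmetic structure of the poorly covered lags.
\end{rem}

\subsection{Proofs}
The bias of a multi-taper estimator is controlled by the average Dirichlet energy of its tapers. For the fluctuations we use the Hanson--Wright inequality, as \cite{RS} does. The diameter is removed by a commutator estimate, which is the reason for the smooth weights \eqref{eq:weights}. Eigenvalues are bounded with the averaged variational principle, which originates in \cite{Kr}; test functions of the kind used for Corollary \ref{cor:main} appear in \cite{HPS}. The example \eqref{eq:perf} is a lattice version of the crushed ice problem \cite{RT}.

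The lower bound in \eqref{eq:main2} cannot be obtained by testing stationary processes against each other, since $\cR^+$ may be much larger than $\cR$. We show instead that an accurate multi-taper estimator would detect certain \emph{non-stationary} perturbations of white noise, and then apply the second moment method for mixtures \cite{IS}. The lower bound in Theorem \ref{thm:minimax} uses a Gaussian prior and an integration by parts, as in the van Trees inequality \cite{GL}, with chaining in place of the Cauchy--Schwarz inequality.

\section{Conclusions}
The best risk of multi-tapering is determined by the Dirichlet spectrum of the acquisition domain, and the minimax risk by its lag counts. Corollary \ref{cor:minimax} closes the gap \eqref{eq:gap}. Remark \ref{rem:compare} shows that, in high dimension, bounds on perimeter and diameter cannot guarantee the optimality of multi-tapering. It has long been known that tapering mitigates edge effects on rectangles; see \cite{Ro}. Theorem \ref{thm:main} gives the limit of this remedy on each domain.

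Using fewer than $NW^d$ tapers was analyzed for intervals in \cite{KRD}. It was recently shown to be minimax optimal for estimating individual spectral coefficients on the sphere \cite{MRS2}. Theorem \ref{thm:short} is a counterpart for the spectral norm on $\Z^d$. Its proof does not need plunge region estimates such as those in \cite{MRS1}, or the boundary regularity that they require.

The quantity $\sum_\ell1/N_\ell$ appears in upper bounds for Toeplitz covariance estimation from repeated samples on sparse rulers \cite{ELMM}, and \cite{CC} proves matching lower bounds for balanced rulers. Theorem \ref{thm:minimax} concerns one sample and a smoothness class, and needs no balance condition.

We have not sought sharp constants. The lower bound in \eqref{eq:main2} does not cover weights chosen from the data.

\section{Detailed proofs}
We denote the spectral and Frobenius norms by $\|\cdot\|_s$ and $\|\cdot\|_F$. Frequency integrals are over $[-1/2,1/2]^d$ unless indicated. With $\hat u(\xi)=\sum_nu_ne^{2\pi i\langle\xi,n\rangle}$,
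\begin{equation}\label{eq:toep}
\langle T(f)u,u\rangle=\int f|\hat u|^2,\quad \|T(f)\|_s\le\|f\|_\infty,\quad \|T(f)\|_F^2=\sum_\ell N_\ell|\hat f(\ell)|^2 .
\end{equation}
Let $M_\xi=\operatorname{diag}(e^{2\pi i\langle\xi,n\rangle})_{n\in\Omega}$, and write $A_\xi=M_\xi AM_\xi^*$ for a matrix $A$. From now on $X$ stands for the observed vector in $\R^\Omega$. The estimator \eqref{eq:mt} equals
\[
\widehat S_A(\xi)=\langle A_\xi X,X\rangle=\langle(\operatorname{Re}A_\xi)X,X\rangle,\qquad A=\sum_k\alpha_k\,\nu^{(k)}(\nu^{(k)})^{\mathsf T},
\]
so multi-taper estimators correspond to real positive semi-definite matrices $A$.

\subsection{Proof of upper bounds}
We begin with the tools that we quote. By Bernstein's inequality, for each $L\ge1$ there is a grid $\Xi_L$ with $\lesssim L^d$ points such that
\begin{equation}\label{eq:grid}
\|f\|_\infty\le2\max_{\xi\in\Xi_L}|f(\xi)|
\end{equation}
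for all trigonometric polynomials of degree at most $L$ in each variable.

For $\alpha\in\{1,2\}$, Talagrand's functional of a metric space $U$ is
\[
\gamma_\alpha(U)=\inf\sup_{u\in U}\sum_{j\ge0}2^{j/\alpha}\operatorname{dist}(u,U_j),
\]
where the infimum is over subsets $U_j\subseteq U$ with $\#U_0=1$ and $\#U_j\le2^{2^j}$. In terms of the covering numbers $\mathsf N(U,t)$ one has \cite[(4)]{Di}
\begin{equation}\label{eq:dudley}
\gamma_\alpha(U)\lesssim\int_0^{\diam U}(\log\mathsf N(U,t))^{1/\alpha}\,dt\le\diam(U)\,(\log\#U)^{1/\alpha}.
\end{equation}
For a finite subset $U$ of a Euclidean space and a standard Gaussian vector $g$, the majorizing measure theorem \cite[Theorem 2.4.1]{Ta} gives
\begin{equation}\label{eq:mm}
\gamma_2(U)\lesssim\E\max_{u\in U}|\langle g,u\rangle| .
\end{equation}

\begin{prop}\label{prop:chaos}
Let $Y\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|_s\le4$, and put $Z(H)=\langle HY,Y\rangle-\E\langle HY,Y\rangle$. For every compact set $\mathcal H$ of real symmetric matrices containing $0$,
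\[
\Big(\E\sup_{H\in\mathcal H}Z(H)^2\Big)^{1/2}\lesssim\gamma_2(\mathcal H,\|\cdot\|_F)+\gamma_1(\mathcal H,\|\cdot\|_s).
\]
\end{prop}
This is \cite[Theorem 3.5]{Di}. Its hypothesis on the increments follows from the linearity of $Z$ and the Hanson--Wright inequality \cite{RV},
\[
\P\big(|Z(H)|> C\sqrt t\,\|H\|_F+Ct\|H\|_s\big)\le2e^{-t}.
\]
The additional term $2\sup_H(\E Z(H)^2)^{1/2}$ in \cite{Di} is $\lesssim\sup_H\|H\|_F$, and is absorbed by $\gamma_2$ because $0\in\mathcal H$.

\begin{lemma}\label{lem:bias}
If $A$ is real positive semi-definite, $\tr A=1$ and $S\in\mathcal S$, then $\|\E\widehat S_A-S\|_\infty\lesssim\tr(A\Delta)$.
\end{lemma}
\begin{proof}
The window $V(\zeta)=\sum_{n,m}A_{nm}e^{2\pi i\langle\zeta,n-m\rangle}$ is even and non-negative. It satisfies $\int V=1$, $\int\psi V=\tr(A\Delta)$ and $\E\widehat S_A=S*V$. Expand $S(\xi-\zeta)$ around $\xi$. The linear term integrates to zero against $V$, and the remainder is at most $\frac d2\|\zeta\|_2^2\le\frac d{32}\psi(\zeta)$.
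\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}: the bound \eqref{eq:main}]\mbox{}

\noindent{\bf Step 1}. \emph{Bias and norms}. Here $A=h(\Delta)/z$ with $z=\sum_kh(\mu_k)$. Since $h(\mu_k)\ge1/4$ for $k\le K$, we have $z\ge K/4$. Thus
\begin{equation}\label{eq:norms}
\|A\|_s\le4/K,\qquad\|A\|_F^2\le\|A\|_s\tr A\le4/K .
\end{equation}
As $h$ vanishes on $[\mu,\infty)$, $\tr(A\Delta)\le\mu$. By Lemma \ref{lem:bias}, the squared bias is $\lesssim\mu_K^2+1/K$.

\smallskip
\noindent{\bf Step 2}. \emph{A commutator estimate}. We claim that
\begin{equation}\label{eq:lip}
\|A_\xi-A_{\xi'}\|_F\lesssim\|\xi-\xi'\|_2 .
\end{equation}
With $\zeta=\xi-\xi'$, the left-hand side is $z^{-1}\|[h(\Delta),M_\zeta]\|_F$. The commutator $F=[\Delta,M_\zeta]$ satisfies
\[
\|F\|_s=\|\Delta-M_\zeta\Delta M_\zeta^*\|_s=\|T(\psi-\psi(\cdot+\zeta))\|_s\lesssim\|\zeta\|_2 .
\]
Since $\sqrt h$ is $\mu^{-1}$-Lipschitz,
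\[
|h(a)-h(b)|^2\le2\mu^{-2}\big(h(a)+h(b)\big)|a-b|^2.
\]
In the eigenbasis of $\Delta$, the entries of $[h(\Delta),M_\zeta]$ and $F$ are those of $M_\zeta$ multiplied by $h(\mu_j)-h(\mu_k)$ and $\mu_j-\mu_k$, respectively. Every row and column of $F$ has Euclidean norm at most $\|F\|_s$, so
\[
\|[h(\Delta),M_\zeta]\|_F^2\le\frac2{\mu^2}\sum_{j,k}\big(h(\mu_j)+h(\mu_k)\big)|F_{jk}|^2\le\frac{4z}{\mu^2}\|F\|_s^2 .
\]
Dividing by $z^2$ and using $z\mu^2\ge1/4$ proves \eqref{eq:lip}.

\smallskip
\noindent{\bf Step 3}. \emph{Fluctuations}. Let $\mathcal H=\{0\}\cup\{\operatorname{Re}A_\xi:\xi\in[0,1]^d\}$. By \eqref{eq:lip}, $\log\mathsf N(\mathcal H,t)\lesssim\log(2+1/t)$ for both norms. By \eqref{eq:norms}, the two diameters are at most $4/\sqrt K$ and $8/K$. The covariance $T(S)$ of $X$ has norm at most $1$, so Proposition \ref{prop:chaos} and \eqref{eq:dudley} give
\begin{align*}
\big(\E\|\widehat S_A-\E\widehat S_A\|_\infty^2\big)^{1/2}
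&\lesssim\int_0^{4/\sqrt K}\sqrt{\log(2+1/t)}\,dt+\int_0^{8/K}\log(2+1/t)\,dt\\
&\lesssim\sqrt{\log(2K)/K}.
\end{align*}
Together with Step 1, this proves \eqref{eq:main}.
\end{proof}

We use the averaged variational principle in the following form.

\begin{lemma}\label{lem:avp}
Let $H\ge0$ have eigenvalues $h_1\le\dots\le h_N$, and let $0\le B\le I$. Then $h_K(\tr B-K+1)\le\tr(HB)$.
\end{lemma}
\begin{proof}
In the eigenbasis of $H$ we have $0\le B_{kk}\le1$. Hence $\tr(HB)\ge h_K\sum_{k\ge K}B_{kk}\ge h_K(\tr B-K+1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main} (i) and (ii)]\mbox{}

\noindent{\bf Step 1}. \emph{Reduction to one cutoff}. Let $\eta:\Z^d\to[0,1]$ be non-zero and supported in $\Omega$. We show that
\begin{equation}\label{eq:cut}
\mu_K\lesssim\Big(\frac K{\|\eta\|_2^2}\Big)^{2/d}+\frac{\langle\Delta\eta,\eta\rangle}{\|\eta\|_2^2}.
\end{equation}
Let $W=(2K/\|\eta\|_2^2)^{1/d}$. Since $\mu_K\le4d$, we may assume $W\le1$. Put
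\[
B=\int_{[-W/2,W/2]^d}(M_\xi\eta)(M_\xi\eta)^*\,d\xi .
\]
Then $\tr B=2K$, and Parseval's identity gives $0\le\langle Bv,v\rangle\le\|\eta v\|_2^2\le\|v\|_2^2$. Moreover,
\[
\langle\Delta M_\xi\eta,M_\xi\eta\rangle\le2\langle\Delta\eta,\eta\rangle+2\psi(\xi)\|\eta\|_2^2 .
\]
Thus $\tr(\Delta B)\lesssim K(W^2+\langle\Delta\eta,\eta\rangle/\|\eta\|_2^2)$, and Lemma \ref{lem:avp} yields \eqref{eq:cut}.

\smallskip
\noindent{\bf Step 2}. \emph{Thick domains}. The depth changes by at most $1$ along an edge. For $\eta=\min\{1,\delta/\rho\}$ we therefore have $\langle\Delta\eta,\eta\rangle\le2dN\rho^{-2}$, while $\|\eta\|_2^2\ge\vartheta N$. So $\mu_K\lesssim(K/N)^{2/d}+\rho^{-2}$, with a constant depending on $\vartheta$.

\smallskip
\noindent{\bf Step 3}. \emph{General domains}. Suppose that $\delta(n)=j\ge1$. Among the points $m\notin\Omega$ with $\|m-n\|_\infty=j$, choose one that minimizes $\|m-n\|_1$. A lattice step from $m$ towards $n$ lands in $\Omega$, so $m$ is the outer endpoint of a boundary edge. Consequently, for some $C_0=C_0(d)$,
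\begin{equation}\label{eq:layers}
\#\{n:\delta(n)=j\}\le C_0\,pN\,j^{d-1}.
\end{equation}
Let $q=1+\lfloor(2C_0p)^{-1/d}\rfloor\asymp p^{-1/d}$, and define
\begin{equation}\label{eq:G}
G(t)=\sum_{1\le j\le t}j^{1-d},\qquad\eta(n)=\min\{1,G(\delta(n))/G(q)\}.
\end{equation}
By \eqref{eq:layers}, at most $C_0pN(q-1)^d\le N/2$ points of $\Omega$ have depth less than $q$. Hence $\|\eta\|_2^2\ge N/2$. The function $\eta$ varies only along edges joining depths $j-1$ and $j$ with $1\le j\le q$, so
\[
\langle\Delta\eta,\eta\rangle\lesssim\sum_{j=1}^q pNj^{d-1}\,\frac{j^{2-2d}}{G(q)^2}=\frac{pN}{G(q)}\asymp N\kappa_d(p).
\]
Now \eqref{eq:cut} gives $\mu_K\lesssim(K/N)^{2/d}+\kappa_d(p)$.

It remains to insert these bounds into \eqref{eq:main}. Since $r_N\le1$ and $Nr_N^{d/4}=\log(2N)/r_N\ge1$, the choice $K=\lceil Nr_N^{d/4}\rceil$ is admissible, and it makes both $\log(2K)/K$ and $(K/N)^{4/d}$ of order at most $r_N$.
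\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]\mbox{}

\noindent{\bf Step 1}. \emph{Reduction to an eigenvalue estimate}. Here $KA$ is an orthogonal projection of rank $K$, so $\|A\|_F^2=\|A\|_s=1/K$. The estimator has degree at most $\diam\Omega$. Hence \eqref{eq:grid}, Proposition \ref{prop:chaos} and \eqref{eq:dudley} bound $\E\|\widehat S_A-\E\widehat S_A\|_\infty^2$ by the first term in the statement, as in \cite{RS}.

Let $H=I-T(\one_{[-W/2,W/2]^d})$, with eigenvalues $0\le h_1\le\dots\le h_N$. Comparing symbols in \eqref{eq:toep} gives $\Delta\le\pi^2dW^2I+4dH$. Thus $\tr(A\Delta)\lesssim W^2+h_K$. By Lemma \ref{lem:bias}, it suffices to prove
\begin{equation}\label{eq:hK}
h_K\lesssim e^{-c\rho W}.
\end{equation}

\noindent{\bf Step 2}. \emph{A concentrated window}. Define $b\in(0,1)$ by $b^d=\sqrt{\beta/\vartheta}$, and put $a=(1-b)W/2$ and $q=\lceil1/a\rceil\le2/a$. Let $m$ be the largest integer with $mq<\rho$, so that $m\ge\rho a/2-1$. If $m=0$, then $\rho W$ is bounded and \eqref{eq:hK} is trivial. Otherwise, let $v$ be the $m$-fold convolution of the uniform probability on $\{-q,\dots,q\}$. Then
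\[
\|v\|_2^2\ge\frac1{2mq+1}\ge\frac a{6m},\qquad |\hat v(t)|\le\Big(\frac a{4|t|}\Big)^m\quad(0<|t|\le1/2).
\]
In particular $\int_{a\le|t|\le1/2}|\hat v|^2\le2a\,16^{-m}$. Let $u$ be the $d$-fold tensor power of $v/\|v\|_2$. It is supported in $\{\|n\|_\infty<\rho\}$, and $|\hat u|^2$ has mass at most $\epsilon:=12dm\,16^{-m}\lesssim e^{-c\rho W}$ outside $[-a,a]^d$.

\smallskip
\noindent{\bf Step 3}. \emph{Averaging}. If $\delta(x)\ge\rho$ and $\|\xi\|_\infty\le bW/2$, the unit vector $u_{x,\xi}=M_\xi u(\cdot-x)$ is supported in $\Omega$, and $\langle Hu_{x,\xi},u_{x,\xi}\rangle\le\epsilon$ by \eqref{eq:toep}. Let
\[
B=\sum_{x:\,\delta(x)\ge\rho}\ \int_{\|\xi\|_\infty\le bW/2}u_{x,\xi}u_{x,\xi}^*\,d\xi .
\]
By Parseval's identity, $0\le\langle By,y\rangle\le\sum_{x,n}|u_{n-x}|^2|y_n|^2\le\|y\|_2^2$. Furthermore $\tr(HB)\le\epsilon\tr B$ and $\tr B\ge\vartheta Nb^dW^d$, whence $K-1<\beta NW^d\le b^d\tr B$. Lemma \ref{lem:avp} gives $h_K\le\epsilon/(1-b^d)$, which is \eqref{eq:hK}.
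\end{proof}

The next lemma serves for both halves of Theorem \ref{thm:minimax}. Given $a\in\R^{Q_L}$, write
\[
f_u=\sum_{\ell\in Q_L}a_\ell u_\ell c_\ell\quad(u\in\R^{Q_L}),\qquad w(a)=\E\|f_g\|_\infty ,
\]
where $g$ is standard Gaussian. Evaluating at $\xi=0$ shows that $\|a\|_2\le2w(a)$, and hence
\begin{equation}\label{eq:fu}
\|f_u\|_\infty\le2w(a)\|u\|_2 .
\end{equation}

\begin{lemma}\label{lem:width}
Suppose that $w(a)\le L^{-2}$ and $N_\ell a_\ell^2\le1$ for all $\ell\in Q_L$. With $Y$ and $Z$ as in Proposition \ref{prop:chaos}, define $\mathbf Z\in\R^{Q_L}$ by $\mathbf Z_\ell=Z(T(a_\ell c_\ell))$. Then $\E\|f_{\mathbf Z}\|_\infty^2\lesssim w(a)^2$.
\end{lemma}
\begin{proof}
We have $\hat f_u(\ell)=(a_\ell u_\ell+a_{-\ell}u_{-\ell})/2$ and $N_\ell=N_{-\ell}$. By \eqref{eq:toep} and \eqref{eq:fu},
\begin{equation}\label{eq:Tfu}
\|T(f_u)\|_F\le\|u\|_2,\qquad\|T(f_u)\|_s\le2w(a)\|u\|_2 .
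\end{equation}
Put $u(\xi)=(a_\ell c_\ell(\xi))_\ell$, so that $f_{\mathbf Z}(\xi)=Z(T(f_{u(\xi)}))$ and $\langle g,u(\xi)\rangle=f_g(\xi)$. Let $U=\{0\}\cup u(\Xi_L)$ and $\mathcal H=\{T(f_u):u\in U\}$. By \eqref{eq:Tfu} and \eqref{eq:mm},
\[
\gamma_2(\mathcal H,\|\cdot\|_F)\le\gamma_2(U)\lesssim w(a).
\]
Since $\|u(\xi)\|_2\le\|a\|_2\le2w(a)$, \eqref{eq:Tfu} and \eqref{eq:dudley} give
\[
\gamma_1(\mathcal H,\|\cdot\|_s)\lesssim w(a)^2\log(2L)\le w(a)L^{-2}\log(2L)\lesssim w(a).
\]
The claim follows from \eqref{eq:grid} and Proposition \ref{prop:chaos}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}: the upper bound]
Let $L=L_\Omega$. Multiplication of Fourier coefficients by $\Phi(\ell/L)$ is the operator
\[
\mathcal Vf(\xi)=\int_{\R^d}f(\xi-y/L)\check\Phi(y)\,dy,
\]
where the inverse Fourier transform $\check\Phi$ is an even Schwartz function of integral $1$. Therefore $\|\mathcal Vf\|_\infty\lesssim\|f\|_\infty$ and, by Taylor's formula, $\|\mathcal VS-S\|_\infty\lesssim L^{-2}$.

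Apply Lemma \ref{lem:width} with $a_\ell=N_\ell^{-1/2}$ and $Y=X$. Since $\langle T(c_\ell)X,X\rangle=N_\ell\widehat\sigma_\ell$, we have $f_{\mathbf Z}=\sum_{\ell\in Q_L}(\widehat\sigma_\ell-\sigma_\ell)c_\ell$. Thus $\widehat S^\ast=\mathcal VS+\mathcal Vf_{\mathbf Z}$, and $R(\widehat S^\ast)\lesssim L^{-4}+w_\Omega(L)^2\le2L^{-4}$.
\end{proof}

\subsection{Proof of lower bounds}
We treat multi-taper estimators first, and then arbitrary estimators.

\begin{proof}[Proof of Theorem \ref{thm:main}: the lower bound in \eqref{eq:main2}]
Let $A$ be real positive semi-definite, and suppose that $R(\widehat S_A)\le\varepsilon^2$ with $\varepsilon>0$. We must find $K$ with $\mu_K\lesssim\varepsilon$ and $\log(2K)/K\lesssim\varepsilon^2$. Both quantities are bounded in terms of $d$, so we may assume that $\varepsilon$ is below a small dimensional constant.

\smallskip
\noindent{\bf Step 1}. \emph{Choice of $K$}. Consider the error at $\xi=0$ for the densities $S\equiv1$ and $S=\psi/C_1$, where $C_1=\|\psi\|_{C^2}$. This gives
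\begin{equation}\label{eq:tests}
(\tr A-1)^2+2\|A\|_F^2\le\varepsilon^2,\qquad\tr(A\Delta)\le C_1\varepsilon .
\end{equation}
Put $\lambda=4C_1\varepsilon$. Let $P$ be the spectral projection of $\Delta$ for $[0,\lambda]$, and $K$ its rank. Since $I-P\le\Delta/\lambda$,
\begin{equation}\label{eq:AP}
\tr(AP)\ge1-\varepsilon-1/4\ge1/2 .
\end{equation}
In particular $K\ge1$ and $\mu_K\le\lambda\lesssim\varepsilon$. It remains to show that $K$ is large.

\smallskip
\noindent{\bf Step 2}. \emph{Almost orthogonal modulations}. Let $u,v\in\C^\Omega$ be unit vectors in the range of $P$, and let $\zeta=ye_1$ with $|y|\le1/2$. Summation by parts and the Cauchy--Schwarz inequality give
\begin{align*}
4|y|\,|\langle M_\zeta u,v\rangle|&\le|e^{2\pi iy}-1|\,|\langle M_\zeta u,v\rangle|\\
&\le\sum_n|u_{n+e_1}\overline{v_{n+e_1}}-u_n\overline{v_n}|\le2\sqrt\lambda .
\end{align*}
Hence, if $\xi'-\xi=\zeta\neq0$,
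\[
\tr(P_\xi P_{\xi'})=\|PM_\zeta P\|_F^2\le K\lambda/(4y^2).
\]
Let $J=\lceil\varepsilon^{-1/4}\rceil$. For $1\le j\le J$ put $\xi_j=\frac j{4J}e_1$ and $D_j=\frac12(P_{\xi_j}+P_{-\xi_j})$. These matrices are real and symmetric, with $0\le D_j\le I$ and $\tr D_j=K$. For $i\ne j$, the length of $\xi_i\pm\xi_j$ lies in $[\frac1{4J},\frac12]$. Therefore
\begin{equation}\label{eq:orth}
\tr D_j^2\le K,\qquad\tr(D_iD_j)\le4J^2\lambda K\quad(i\ne j).
\end{equation}

\noindent{\bf Step 3}. \emph{The estimator as a test}. Let $t=60\varepsilon\le1/2$. Consider the laws $\P_0=\mathcal N(0,I)$ and $\P_j=\mathcal N(0,I+tD_j)$ for $X$, and the event $\mathcal E=\{\|\widehat S_A-1\|_\infty>4\varepsilon\}$. Since $\P_0$ corresponds to $S\equiv1$, we have $\P_0(\mathcal E)\le1/16$.

The trace of a product of two positive semi-definite matrices is non-negative. So, by \eqref{eq:tests} and \eqref{eq:AP}, the mean of $\widehat S_A(\xi_j)$ under $\P_j$ is
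\[
\tr A+\tfrac t2\tr(AP)+\tfrac t2\tr(A_{\xi_j}P_{-\xi_j})\ge1-\varepsilon+\tfrac t4=1+14\varepsilon .
\]
Its variance is at most $2\|I+tD_j\|_s^2\|A\|_F^2\le4\varepsilon^2$. Chebyshev's inequality gives $\P_j(\mathcal E)\ge24/25$. The mixture $\overline\P=J^{-1}\sum_{j=1}^J\P_j$ thus satisfies $\overline\P(\mathcal E)-\P_0(\mathcal E)>7/8$, and
\begin{equation}\label{eq:chi1}
\int\Big(\frac{d\overline\P}{d\P_0}\Big)^2d\P_0\ge1+\Big(\int\Big|\frac{d\overline\P}{d\P_0}-1\Big|\,d\P_0\Big)^2\ge1+\Big(\frac74\Big)^2>4 .
\end{equation}

\noindent{\bf Step 4}. \emph{The second moment}. With $\Sigma_j=I+tD_j$, Gaussian integration gives
\begin{align*}
\int\frac{d\P_i}{d\P_0}\frac{d\P_j}{d\P_0}\,d\P_0&=\det\big(\Sigma_i(\Sigma_i^{-1}+\Sigma_j^{-1}-I)\Sigma_j\big)^{-1/2}\\
&=\det(I-t^2D_iD_j)^{-1/2}\le e^{t^2\tr(D_iD_j)}.
\end{align*}
The inequality holds because the eigenvalues of $D_iD_j$ lie in $[0,1]$, and $-\frac12\log(1-x)\le x$ on $[0,1/2]$. By \eqref{eq:orth} and \eqref{eq:chi1},
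\[
4<J^{-1}e^{t^2K}+e^{4J^2\lambda t^2K}.
\]
If $t^2K\le\log J$, the right-hand side is at most $1+\exp(4J^2\lambda\log J)$. This is impossible for small $\varepsilon$, since $J^2\lambda\log J\lesssim\varepsilon^{1/2}\log(1/\varepsilon)$. Hence
\[
K>K_0:=t^{-2}\log J\asymp\varepsilon^{-2}\log(1/\varepsilon).
\]
As $\log(2x)/x$ decreases for $x\ge2$, we conclude that $\log(2K)/K\le\log(2K_0)/K_0\lesssim\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}: the lower bound]\mbox{}

\noindent{\bf Step 1}. \emph{A parametric family}. Let $L=L_\Omega+1$ and $w=L^{-2}$, so that $w_\Omega(L)>w$. There is $a\in\R^{Q_L}$ with $w(a)=w$ and $N_\ell a_\ell^2\le1$ for all $\ell$. Indeed, if $w_\Omega(L)<\infty$, scale down the sequence $N_\ell^{-1/2}$. Otherwise, take $a$ supported at one lag with $N_\ell=0$.

Consider the seminorm $\|\theta\|=\|f_\theta\|_\infty$ on $\R^{Q_L}$. For $\|\theta\|\le36w$, Bernstein's inequality gives $\|f_\theta\|_{C^2}\le(2\pi L)^2\,36w=144\pi^2$. So, for $0<\tau\le(576\pi^2)^{-1}$,
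\[
S_\theta:=\tfrac12+\tau f_\theta\in\mathcal S,\qquad\tfrac14I\le\Sigma_\theta:=T(S_\theta)\le\tfrac34I .
\]
Let $\varphi_\theta$ be the density of $\mathcal N(0,\Sigma_\theta)$. If $X$ has this law, then $Y=\Sigma_\theta^{-1}X$ has covariance $\Sigma_\theta^{-1}\le4I$, and
\[
\partial_{\theta_\ell}\log\varphi_\theta(X)=\tfrac\tau2\Big(\langle T(a_\ell c_\ell)Y,Y\rangle-\tr\big(\Sigma_\theta^{-1}T(a_\ell c_\ell)\big)\Big)=\tfrac\tau2\mathbf Z_\ell .
\]
Lemma \ref{lem:width} therefore provides $C_2=C_2(d)$ such that
\begin{equation}\label{eq:score}
\int\|\nabla_\theta\varphi_\theta(x)\|\,dx\le C_2\tau w\qquad(\|\theta\|\le36w).
\end{equation}

\noindent{\bf Step 2}. \emph{A truncated Gaussian prior}. Let $\Gamma$ be the standard Gaussian measure on $\R^{Q_L}$, and
\[
\chi(\theta)=\min\Big\{1,\Big(2-\frac{\|\theta\|}{18w}\Big)_+\Big\}.
\]
By \eqref{eq:fu}, the function $\|\cdot\|$ is $2w$-Lipschitz for the Euclidean norm. Hence $\|\nabla\chi\|_2\le1/9$ almost everywhere and, by \eqref{eq:fu} again,
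\begin{equation}\label{eq:gradchi}
\|\nabla\chi\|\le2w/9 .
\end{equation}
We have $\int\|\theta\|\,d\Gamma=w$, and the Gaussian Poincar\'e inequality gives $\int\|\theta\|^2d\Gamma\le5w^2$. Since $\chi=1$ where $\|\theta\|\le18w$,
\begin{equation}\label{eq:prior}
\int\|\theta\|\,\chi\,d\Gamma\ge w-\frac{5w^2}{18w}=\frac{13}{18}\,w .
\end{equation}

\noindent{\bf Step 3}. \emph{The posterior mean is small}. Define
\[
\bar\varphi(x)=\int\varphi_\theta(x)\chi(\theta)\,d\Gamma(\theta),\qquad
\bar\theta(x)=\frac1{\bar\varphi(x)}\int\theta\,\varphi_\theta(x)\chi(\theta)\,d\Gamma(\theta).
\]
For fixed $x$, the function $\theta\mapsto\chi(\theta)\varphi_\theta(x)$, extended by zero, is bounded and Lipschitz. Gaussian integration by parts gives
\[
\bar\varphi(x)\bar\theta(x)=\int\big(\varphi_\theta(x)\nabla\chi(\theta)+\chi(\theta)\nabla_\theta\varphi_\theta(x)\big)\,d\Gamma(\theta).
\]
Take seminorms and integrate in $x$. By \eqref{eq:score} and \eqref{eq:gradchi},
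\begin{equation}\label{eq:post}
\int\|\bar\theta(x)\|\,\bar\varphi(x)\,dx\le\Big(\frac29+C_2\tau\Big)w .
\end{equation}

\noindent{\bf Step 4}. \emph{Conclusion}. Let $\widehat S$ be any estimator, and let $\widehat F_x$ be the value of $(\widehat S-\frac12)/\tau$ on the data $x$. Since $\chi\le1$,
\[
\mathcal D:=\iint\|\widehat F_x-f_\theta\|_\infty\,\varphi_\theta(x)\chi(\theta)\,dx\,d\Gamma(\theta)\le\tau^{-1}R(\widehat S)^{1/2}.
\]
Jensen's inequality in $\theta$ shows that $\int\|\widehat F_x-f_{\bar\theta(x)}\|_\infty\,\bar\varphi(x)\,dx\le\mathcal D$. Now integrate
\[
\|\theta\|\le\|f_\theta-\widehat F_x\|_\infty+\|\widehat F_x-f_{\bar\theta(x)}\|_\infty+\|\bar\theta(x)\|
\]
against $\varphi_\theta(x)\chi(\theta)\,dx\,d\Gamma(\theta)$. By \eqref{eq:prior} and \eqref{eq:post}, $2\mathcal D\ge(\frac12-C_2\tau)w$. Fixing $\tau=\tau(d)$ with $C_2\tau\le1/4$, we obtain $R(\widehat S)\ge\tau^2w^2/64\gtrsim L_\Omega^{-4}$.
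\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
The function $w(a)$ is convex and even in each $a_\ell$, hence non-decreasing in each $|a_\ell|$. As $N_\ell\le N$,
\[
w_\Omega(L)\ge N^{-1/2}\,\E\Big\|\sum_{\ell\in Q_L}g_\ell c_\ell\Big\|_\infty.
\]
For $k,k'\in Q_L$, the values of the last sum at $k/(2L-1)$ and $k'/(2L-1)$ have covariance $\frac12\#Q_L\,(\one_{k=k'}+\one_{k=-k'})$. So there are $(\#Q_L+1)/2$ independent values, each of variance at least $\#Q_L/2$, and $w_\Omega(L)^2\gtrsim L^d\log(2L)/N$. For $L=L_\Omega$ this gives $L_\Omega^{d+4}\log(2L_\Omega)\lesssim N$. Thus $L_\Omega^{d+4}\lesssim N/\log(2N)$, that is, $L_\Omega^{-4}\gtrsim r_N$.

In the other direction, the triangle inequality gives
\[
N-N_\ell=\tfrac12\|\one_\Omega(\cdot+\ell)-\one_\Omega\|_1\le\tfrac12\|\ell\|_\infty\,pN .
\]
If $L\le1/p$, then $N_\ell\ge N/2$ on $Q_L$. By \eqref{eq:grid} and the usual bound for Gaussian maxima, $w_\Omega(L)^2\lesssim L^d\log(2L)/N$. So $w_\Omega(L)\le L^{-2}$ if in addition $L\le c\,r_N^{-1/4}$, with $c=c(d)$ small. Since also $L_\Omega\ge1$, we get $L_\Omega\gtrsim\min\{1/p,r_N^{-1/4}\}$. Both bounds now follow from Theorem \ref{thm:minimax}. The last assertion holds because $N^{-4/d}\lesssim r_N$.
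\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main} (iii)]
We have $N=(1-q^{-d})M^d$. Each of the $(M/q)^d$ holes contributes between $1$ and $2d$ boundary edges, and the faces of the cube contribute at most $2dM^{d-1}\le2d(M/q)^d$. Thus $p\asymp q^{-d}$. The upper bound for $\cR^+(\Omega)$ is part (i), and $\cR^+(\Omega)\ge\cR(\Omega)\gtrsim r_N$. By \eqref{eq:main2}, it remains to show that $\mu_1\gtrsim\kappa_d(p)$.

Split $\{1,\dots,M\}^d$ into cubic cells of side $q$. The graph Laplacian of a cell has an orthonormal eigenbasis of products of cosines, indexed by $k\in\{0,\dots,q-1\}^d$. These are bounded by $(2/q)^{d/2}$, and the eigenvalues are $4\sum_j\sin^2(\pi k_j/2q)\ge4\|k\|_2^2/q^2$.

Let $u$ be supported in $\Omega$. On a given cell, let $\bar u$ be its mean and $E(u)$ the sum of its squared increments along the edges inside the cell. Expanding in the eigenbasis and using the Cauchy--Schwarz inequality,
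\[
\max_{\text{cell}}|u-\bar u|^2\lesssim E(u)\,q^{2-d}\sum_{k\ne0}\|k\|_2^{-2}\lesssim G(q)E(u),
\]
with $G$ as in \eqref{eq:G}. The cell contains a hole, where $u$ vanishes, so $\max_{\text{cell}}|u|\le2\max_{\text{cell}}|u-\bar u|$. Summing over the cells gives $\|u\|_2^2\lesssim q^dG(q)\langle\Delta u,u\rangle$. Hence $\mu_1\gtrsim q^{-d}/G(q)\asymp\kappa_d(p)$.
\end{proof}

\end{document}
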